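# Universal Shortest Paths beyond Monotone Costs: A Treewidth Dichotomy under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Turner and Hamacher showed that the universal shortest path problem (Univ-SPP) is strongly NP-hard, and that it is polynomial on acyclic graphs whose costs are monotone along all source-sink paths. We classify the cases in between. The shape of a path is a permutation that ranks its stretches of constant cost. Assuming the Exponential Time Hypothesis, Univ-SPP on acyclic graphs with path shapes in a given set of permutations is polynomial if and only if this set has bounded treewidth. The same holds on general digraphs with non-negative costs and weights. If the costs along each path avoid one fixed pattern of length at least two, the problem is strongly polynomial in both settings for the patterns 12, 21, 132, 213, 231 and 312, and strongly NP-hard for all others. The lower bounds hold on layered graphs, with linear weights or with weights in $\{0,1\}$.

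## 1 Introduction

In the universal shortest path problem of Turner and Hamacher [17], the edge costs of a path are sorted, and the $i$-th largest is multiplied by a weight $\lambda_i$. Sum, bottleneck, $k$-sum and trimmed-mean objectives are all of this form. Two kinds of complexity results are proved in [17]. The problem is strongly NP-hard (Theorems 1 and 2 there), but it reduces to a sum shortest path problem if the costs are monotone along the source-sink paths and walks, provided that the graph is acyclic or the weights are non-negative (Theorems 5 and 6 there). Whether hardness persists on acyclic graphs, or for non-negative weights, was left open.

Later work has mostly restricted the weights. Turner [16] gave strongly polynomial algorithms for several objectives built from a few order statistics or trimmed sums. For non-negative, non-increasing weights there is a polynomial approximation scheme, see Chen et al. [6, Theorem C.5], which builds on Chakrabarty and Swamy [4]. On the side of the costs, Schäfer et al. [15] treat acyclic graphs with a fixed number of cost levels. The hardness results of Kasperski and Zieliński [12] concern a different model, in which the total costs of a path under several scenarios are sorted.

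In this paper we ask how far the costs along a path may deviate from monotonicity before the problem becomes hard. We describe their order by a permutation, the *shape* of the path. If the graph is acyclic, or costs and weights are non-negative, the problem can be solved with $m^{O(\tau+1)}$ operations on graphs with $m$ edges as soon as one optimal path has a shape of treewidth at most $\tau$. Under the Exponential Time Hypothesis (ETH), *every* shape of sufficiently large treewidth $\tau$ requires an exponent of order $\tau/\log\tau$, even if all paths of a layered graph have this shape. All polynomial cases of [17] lie on the tractable side. On the other side, the problem is strongly NP-hard on layered graphs with positive, decreasing weights, even if the costs of each path are a merge of two increasing sequences. This answers both parts of the question in [17].

Several of our tools come from permutation pattern matching. The incidence graph of a permutation, its grid-width and dynamic programming over these parameters are due to Ahal and Rabinovich [1], see also Berendsohn et al. [2]. Our list of six tractable patterns is the one found for pattern matching by Jelínek and Kynčl [10], and our staircase and spiral permutations are versions of constructions in [2, 10, 11]. Pattern-avoiding inputs for other optimization problems are studied in [3]. The lower bound for constraint satisfaction that we use is due to Marx [13]. The main new ingredient is a reduction that works for every permutation. It transmits information between distant parts of a path through the ranks of their edges.

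Section 2 defines shapes and widths. The algorithm is given in Section 3 and the reduction in Section 4. Section 5 derives the classification, and Section 6 concludes the paper.

## 2 Shapes and Widths of Paths

Let $G=(V,E)$ be a digraph with $n$ nodes, $m\ge2$ edges, costs $c(e)$, a source $s$ and a sink $t\neq s$. We may assume that every node is reachable from $s$, so $n\le m+1$. We write $[k]=\{1,\dots,k\}$. A path or walk $P$ with $l$ edges and sorted costs $c_{(1)}(P)\ge\dots\ge c_{(l)}(P)$ has the universal cost

$$f_\lambda(P)=\sum_{i=1}^{l}\lambda_i\,c_{(i)}(P).$$

Univ-SPP asks for a simple $(s,t)$-path of minimum universal cost. It comes in two versions [17]. In Univ-SPP$(|E|)$ the costs are non-negative and one vector $\lambda\in\mathbb R^m$ is given. In the sequential version the costs are arbitrary, and a separate vector $\lambda^l\in\mathbb R^l$ is given for each length $l$. The versions agree when the costs are non-negative and all $(s,t)$-paths have the same length. This is the case in our hard instances, whose graphs are *layered*: the nodes are partitioned into $V_0=\{s\},V_1,\dots,V_l=\{t\}$, and each edge leads from one layer to the next.

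Our algorithm needs the following assumption, which corresponds to that of [17, Theorem 6].

**(A)** The graph is acyclic, or the instance belongs to Univ-SPP$(|E|)$ and has $\lambda\ge0$.

It cannot simply be dropped, since unit costs and $\lambda=(-1,\dots,-1)$ give the longest path problem.

**Definition 1.** Let $\pi$ be a permutation of $[k]$. A path has **shape** $\pi$ if it can be cut into consecutive non-empty subpaths $Q_1,\dots,Q_k$, called **stretches**, such that all edges of $Q_i$ have the same cost $q_i$, and $q_i\ge q_{i'}$ whenever $\pi(i)<\pi(i')$. For a set $\Pi$ of permutations, $G$ has **$\Pi$-costs** if every $(s,t)$-path has a shape in $\Pi$.

Every path has at least one shape. The monotone costs of [17] are the $\Pi$-costs for the set $\Pi$ of increasing and decreasing permutations. Restrictions of this kind are understood as promises, which an algorithm need not verify.

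**Definition 2.** The **incidence graph** $H_\pi$ has vertex set $[k]$ and is the union of the two paths $1,2,\dots,k$ and $\pi(1),\pi(2),\dots,\pi(k)$. Its treewidth is denoted by $\operatorname{tw}(\pi)$.

*Example 1.* A path with costs $(5,5,2,7,7,7,4)$ has shape $\pi=(2,4,1,3)$. Here $H_\pi$ is the complete graph on four vertices, so $\operatorname{tw}(\pi)=3$. For a monotone permutation, $H_\pi$ is a path.

**Definition 3.** A cost sequence **avoids** a permutation $\sigma$ of $[h]$ if it has no subsequence $(q_1,\dots,q_h)$ of distinct values such that $q_i<q_{i'}$ exactly when $\sigma(i)<\sigma(i')$.

For the algorithm it is convenient to use the grid-width of [1], minimized over all ways of breaking ties.

**Definition 4.** A **ranking** of a path $P=(e_1,\dots,e_l)$ is a permutation $\rho$ of $[l]$ such that $\rho(p)<\rho(p')$ implies $c(e_p)\ge c(e_{p'})$. A set $S\subseteq[l]$ is **$w$-compact** if $S$ and $\rho(S)$ are each a union of at most $w$ intervals of integers. The path has **width at most $w$** if, for some ranking, $[l]$ can be built from singletons by repeatedly uniting two disjoint sets, such that all sets formed are $w$-compact.

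**Lemma 1.** *Let $P$ be a path.*

*a) If $P$ has shape $\pi$, its width is at most $\operatorname{tw}(\pi)+2$.*

*b) If $P$ can be cut into at most $r$ subpaths with monotone costs, or has at most $r$ different costs, its width is at most $r$.*

*c) If the costs of $P$ avoid one of $132$, $213$, $231$, $312$, its width is at most $2$.*

*Proof.* a) Rank the stretches according to $\pi$, and the edges within a stretch from left to right. All initial segments of a stretch are 1-compact, so each stretch can be built edge by edge. We now identify the stretch $Q_i$ with the vertex $\pi(i)$ of $H_\pi$.

Take a nice tree decomposition of $H_\pi$ of width $\operatorname{tw}(\pi)$ with empty bags at the root and the leaves [8, Chapter 7]. For a tree node $z$ with bag $B_z$, let $S_z$ be the set of vertices that occur below $z$ but not in $B_z$. Every neighbor of $S_z$ lies in $S_z\cup B_z$. Deleting $B_z$ cuts each of the two paths in Definition 2 into at most $\operatorname{tw}(\pi)+2$ pieces, and in both cases $S_z$ is a union of pieces. Hence the stretches in $S_z$ form a $(\operatorname{tw}(\pi)+2)$-compact set. The set $S_z$ is empty at a leaf, is unchanged at an introduce node, gains one vertex at a forget node and is a disjoint union at a join node. At the root it equals $[k]$. This gives the required construction.

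b) In the first case, break ties so that the ranks increase from one end of each subpath to the other, and add the edges in order of rank. Each set formed is one interval of ranks and meets each subpath in an interval. In the second case, break ties from left to right and add the edges from left to right. Each set formed is one interval of positions and contains at most one interval of ranks per cost value.

c) Width is invariant under reversing the path and under negating the costs, so it suffices to treat $231$. Among equal costs, give the smaller rank to the later edge. We use induction on the length.

Let the largest cost occur at positions $p_1<\dots<p_h$. These cut the other positions into intervals $S_0,\dots,S_h$, some possibly empty. For $i<i'$, no cost in $S_i$ exceeds a cost in $S_{i'}$, since a largest cost between the two would complete a pattern $231$. The order by rank is therefore $p_h,\dots,p_1,S_h,\dots,S_0$. Each $S_i$ is an interval of positions and of ranks, and can be built by induction. Now unite $S_0,\{p_1\},S_1,\dots,\{p_h\},S_h$ from left to right. Each set formed is one interval of positions and at most two intervals of ranks. $\square$

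## 3 Universal Shortest Paths of Bounded Width

A ranked path can be read in order of position and in order of rank. We represent the two readings by paths in two acyclic graphs, the first of which is essentially the expanded graph of [17]. Both paths are then assembled simultaneously. The algorithm does not need to know a shape or a decomposition.

**Theorem 1.** *Assume (A), let $w\ge1$, and suppose that some $(s,t)$-path has width at most $w$. With $m^{O(w)}$ arithmetic operations and comparisons one can compute an $(s,t)$-path that is at least as good as every $(s,t)$-path of width at most $w$. In particular, for fixed $w$, Univ-SPP is solvable in strongly polynomial time on instances satisfying (A) in which some optimal path has width at most $w$.*

*Proof.* Fix a length $l\in[n-1]$, and write $\lambda$ for $\lambda^l$ in the sequential version. Let $\mathcal C$ be the set of cost values and $\gamma^*$ its maximum. We define two acyclic graphs with disjoint node sets.

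- The graph $X$ has nodes $(v,p)$ for $v\in V$ and $0\le p\le l$. For each $e=(u,v)\in E$ and $p\in[l]$, it has an arc from $(u,p-1)$ to $(v,p)$.
- The graph $Y$ has nodes $(\gamma,j)$ for $\gamma\in\mathcal C$ and $0\le j\le l$. For $\gamma\ge\gamma'$ and $j\in[l]$, it has an arc from $(\gamma,j-1)$ to $(\gamma',j)$.

A *tile* is a tuple $(e,p,j,\gamma)$ with $e\in E$, $p,j\in[l]$, $\gamma\in\mathcal C$ and $\gamma\ge c(e)$. It stands for the use of $e$ at position $p$ with rank $j$, and its *price* is $\lambda_jc(e)$. It determines the arc of $X$ belonging to $e$ and $p$, and the arc of $Y$ from $(\gamma,j-1)$ to $(c(e),j)$. Its *boundary* is the vector, indexed by the nodes of $X$ and $Y$, with $+1$ at the heads of these two arcs, $-1$ at their tails and $0$ elsewhere. Prices and boundaries of multisets of tiles are defined by summation. With $\chi$ denoting unit vectors, put

$$\beta_\gamma=\chi_{(t,l)}-\chi_{(s,0)}+\chi_{(\gamma,l)}-\chi_{(\gamma^*,0)}\qquad(\gamma\in\mathcal C).$$

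Suppose that a multiset of tiles has boundary $\beta_\gamma$. Its arcs in $X$ form a non-negative integer flow of value one from $(s,0)$ to $(t,l)$. Since $X$ is acyclic, this flow is a single path. Hence there are exactly $l$ tiles, and their edges form an $(s,t)$-walk $W$. For the same reason the arcs in $Y$ form a single path. Each rank therefore occurs once, and the costs are non-increasing in the order of the ranks. Thus the price of the multiset is $f_\lambda(W)$.

Call an integer vector $\beta$ a *state* if $\|\beta\|_1\le4w$. As $X$ and $Y$ have $O(m^2)$ nodes, there are $m^{O(w)}$ states. For a state $\beta$, let $F_1(\beta)$ be the least price of a tile with boundary $\beta$, or $\infty$ if there is none. For $q=2,\dots,l$ compute

$$F_q(\beta)=\min\{F_{q'}(\beta')+F_{q-q'}(\beta-\beta') : 1\le q<q',\ \text{or}\ 1\le q'<q\},$$

where only the terms with $1\le q'<q$ and with both $\beta'$ and $\beta-\beta'$ states are admitted. Every finite value $F_q(\beta)$ is the price of a multiset of $q$ tiles with boundary $\beta$, which can be traced back. So each finite $F_l(\beta_\gamma)$ is the universal cost of a walk that we can compute.

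Conversely, let $P=(e_1,\dots,e_l)$ be an $(s,t)$-path of width at most $w$, witnessed by a ranking $\rho$. Assign to position $p$ the tile $(e_p,p,\rho(p),\gamma)$, where $\gamma$ is the cost of the edge of rank $\rho(p)-1$, and $\gamma=\gamma^*$ if $\rho(p)=1$. The tiles of a $w$-compact set $S$ form at most $w$ paths in $X$ and at most $w$ paths in $Y$. Their boundary $\beta(S)$ is therefore a state. By induction along the unions in Definition 4, $F_{|S|}(\beta(S))$ is at most the total price of these tiles. For $S=[l]$ we obtain $\min_\gamma F_l(\beta_\gamma)\le f_\lambda(P)$.

We carry out this computation for every $l$ and keep the best walk. If $G$ is acyclic, it is a path. Otherwise we delete its cycles. This increases no entry of the sorted cost vector padded with zeros, so it does not increase the universal cost when $c,\lambda\ge0$ (cf. [17, Lemma 4]). The number of operations is $m^{O(w)}$, and every finite table entry is a sum of at most $n$ products of two input numbers. $\square$

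By Lemma 1b), this covers the polynomial solvability of all cases in [17, Theorems 3–6], although with a larger running time. Moreover, a condition is now needed for only one optimal path.

## 4 Universal Shortest Paths of Prescribed Shape

A *binary constraint satisfaction problem* (CSP) on a graph $H$ has a variable with domain $[M]$ for each vertex and a relation for each edge. It asks for values that satisfy all relations. A CSP on $H_\pi$ can be written as

$$(x_{j-1},x_j)\in R_j\qquad(j=2,\dots,k),\tag{1}$$

$$(x_{\pi(i-1)},x_{\pi(i)})\in R'_i\qquad(i=2,\dots,k).\tag{2}$$

We represent $x_j$ by the stretch of rank $j$. Constraints (2) relate consecutive stretches and can be enforced by the graph. Constraints (1) relate stretches that may be far apart, and have to be enforced by the objective function.

Put $L=8k^2M^2$ and $l=kL$. All paths will have $l$ edges, so weights with index above $l$ are irrelevant. We may use any of the three weight types in Table 1. Its last three columns are auxiliary quantities for Lemma 2, with $a_j$ and $b_j$ as defined below. Let $\Lambda(i)=\lambda_1+\dots+\lambda_i$ and $\Lambda(0)=0$.

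**Table 1** Weight types

| Type | $\lambda_i$ for $i\in[l]$ | $\varepsilon_j$ | $\Delta$ | $\eta_j$ |
|---|---|---|---|---|
| Increasing | $i$ | $1$ | $L$ | $a_j-b_j$ |
| Decreasing | $l+1-i$ | $-1$ | $L$ | $a_j-b_j$ |
| Binary | $\lfloor i/L+1/2\rfloor \bmod 2$ | $(-1)^{j+1}$ | $1$ | $0$ |

**Definition 5.** A **label** of $j\in[k]$ is a pair $y_j=(x_j,b_j)$ with $x_j\in[M]$, where $b_1=0$ and $(b_j,x_j)\in R_j$ for $j\ge2$. We put $a_j=x_j$ for $j<k$ and $a_k=0$. A **labeling** $y=(y_1,\dots,y_k)$ is **consistent** if $b_{j+1}=a_j$ for all $j<k$.

Thus $b_j$ is a guess of $x_{j-1}$, and the consistent labelings correspond to the solutions of (1). With $C_j=5kM(k+1-j)$, we assign to the label $y_j$ the numbers

$$h_j=L+a_j-b_j,\qquad \omega_j=2\big((k+1-j)b_j-(k-j)a_j\big),\qquad \gamma_j=C_j-\varepsilon_j\omega_j .$$

The stretch of rank $j$ will have $h_j\ge1$ edges, and its cost will be $\gamma_j$ up to scaling and translation. Since $|\omega_j|\le2kM$, every labeling satisfies

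$$7k^2M\ge\gamma_1>\gamma_2>\dots>\gamma_k>0.\tag{3}$$

If $\sum_jh_j=l$, let $\Phi(y)$ be the universal cost of a sequence that contains $h_j$ copies of $\gamma_j$ for each $j$.

**Lemma 2.** *For each weight type there are integers $U_j(y_j)$, depending only on $j$ and the label $y_j$, with the following properties. They can be computed in time $(kM)^{O(1)}$ and have absolute value at most $(kM)^{O(1)}$. For every labeling with $\sum_jh_j=l$, the difference*

$$\Phi(y)-\sum_{j=1}^kU_j(y_j)$$

*is $0$ if $y$ is consistent, and at least $1$ otherwise.*

*Proof.* Put $z_0=0$ and $z_j=\sum_{i\le j}(a_i-b_i)$, so that $|z_j|\le kM$. Define the *displacements*

$$d_j=z_{j-1}-b_j=z_j-a_j .$$

We have $d_1=0$ and $d_{j+1}-d_j=a_j-b_{j+1}$. Hence $y$ is consistent exactly when all $d_j$ vanish.

By (3), the copies of $\gamma_j$ occupy the ranks from $(j-1)L+z_{j-1}+1$ to $jL+z_j$. This is the interval from $(j-1)L+b_j+1$ to $jL+a_j$, shifted by $d_j$. The unshifted interval has total weight

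$$\mu_j=\Lambda(jL+a_j)-\Lambda((j-1)L+b_j),$$

which depends only on $y_j$. For the two linear types, the shift changes this weight by $\varepsilon_jh_jd_j$. For the binary type, $\lambda_i=j\bmod2$ whenever $|i-jL|<L/2$. As $kM<L/2$, the shift changes the weight by

$$\big((j\bmod2)-((j-1)\bmod2)\big)d_j=\varepsilon_jd_j .$$

In all three cases the shifted interval has weight $\mu_j+\varepsilon_j(\Delta+\eta_j)d_j$. Therefore

$$\Phi(y)=\sum_j\gamma_j\mu_j+\Delta\sum_j\varepsilon_jC_jd_j-\Delta\sum_j\omega_jd_j+\sum_j\varepsilon_j\gamma_j\eta_jd_j.\tag{4}$$

By the definition of $d_j$, the second sum splits into terms that depend on one label each:

$$\sum_j\varepsilon_jC_jd_j=\sum_jv_j,\qquad v_j=(a_j-b_j)\sum_{i>j}\varepsilon_iC_i-\varepsilon_jC_jb_j .\tag{5}$$

For the third sum we use the telescoping identity

$$\sum_{j=1}^k\big((k-j)z_j^2-(k+1-j)z_{j-1}^2\big)=0.$$

Substitute $z_j=a_j+d_j$ and $z_{j-1}=b_j+d_j$ in the $j$-th term. It becomes $u_j-\omega_jd_j-d_j^2$, where $u_j=(k-j)a_j^2-(k+1-j)b_j^2$. Thus

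$$-\sum_j\omega_jd_j=\sum_jd_j^2-\sum_ju_j.\tag{6}$$

Now set $U_j(y_j)=\gamma_j\mu_j+\Delta(v_j-u_j)$. These integers are polynomially bounded and computable in polynomial time. Equations (4)–(6) give

$$\Phi(y)-\sum_jU_j(y_j)=\sum_j\big(\Delta d_j^2+\varepsilon_j\gamma_j\eta_jd_j\big).$$

For the linear types, $|\gamma_j\eta_j|\le7k^2M^2\le\Delta-1$. For the binary type, $|\gamma_j\eta_j|=0=\Delta-1$. Since the $d_j$ are integers, the right-hand side is at least $\sum_jd_j^2$. It is $0$ if all $d_j$ vanish. $\square$

It remains to cancel the term $\sum_jU_j(y_j)$. The graph will guess its value and verify the guess along the path.

**Theorem 2.** *Given a permutation $\pi$ of $[k]$, a CSP on $H_\pi$ with domain $[M]$, and one of the types in Table 1, one can construct in time $(kM)^{O(1)}$ a layered instance of Univ-SPP and an integer $\theta$ such that:*

*a) the weights have the given type, and the costs are positive integers bounded by $(kM)^{O(1)}$;*

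*b) every $(s,t)$-path has shape $\pi$, with $k$ stretches of pairwise different costs;*

*c) the CSP has a solution if and only if some $(s,t)$-path has universal cost at most $\theta$.*

*Alternatively, the constant costs within each of the $k$ stretches can be replaced by strictly increasing or strictly decreasing costs, as prescribed for that stretch. This preserves a), c) and the order between edges of different stretches.*

*Proof.* Let $A=\Lambda(l)\ge1$, and let $B$ be the sum over $j$ of the largest value of $|U_j(y_j)|$, taken as $0$ if $j$ has no label. For every integer $U\in[-B,B]$ we create *junctions* $(U;i,x,p,u)$ with integer entries

$$0\le i\le k,\qquad 0\le x\le M,\qquad 0\le p\le l,\qquad |u|\le B.$$

A junction records the number $i$ of stretches traversed, the value $x$ of the last variable, the number $p$ of edges used and a partial sum $u$ of the $U_j$.

Consider $i\in[k]$, a junction $(U;i-1,x',p,u)$ and a label $y_j=(x_j,b_j)$ of $j=\pi(i)$. If $i\ge2$, require $(x',x_j)\in R'_i$. We join this junction to

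$$(U;\,i,\,x_j,\,p+h_j,\,u+U_j(y_j)),$$

if the latter exists, by a new directed path of $h_j$ edges. Each of these edges has cost $A\gamma_j+B-U>0$. Merge all junctions $(U;0,0,0,0)$ into $s$ and all junctions $(U;k,x,l,U)$ into $t$. Delete everything that lies on no $(s,t)$-path. The number of edges traversed from $s$ defines a layering, and all sizes are polynomial in $kM$.

The $(s,t)$-paths correspond to the labelings that satisfy (2) and $\sum_jh_j=l$. The path of such a labeling $y$ uses the junctions with $U=\sum_jU_j(y_j)$. By (3) it satisfies b). Adding $B-U$ to each of its $l$ costs adds $(B-U)\Lambda(l)$ to its universal cost, which is therefore

$$A\,\Phi(y)+(B-U)A=A\Big(B+\Phi(y)-\sum_jU_j(y_j)\Big).$$

Put $\theta=AB$. By Lemma 2 the path has universal cost $\theta$ if $y$ is consistent, and at least $\theta+A$ otherwise. A path with a consistent labeling yields a solution of (1) and (2). Conversely, a solution defines a consistent labeling with $z_k=a_k+d_k=0$. This labeling has $\sum_jh_j=l$ and thus gives a path. This proves c).

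For the last assertion, multiply all costs by $l+1$, and add $1,\dots,h_j$ or $h_j,\dots,1$ along each stretch. The order between different stretches of a path is unchanged. A universal cost $f$ is replaced by a value between $(l+1)f$ and $(l+1)f+lA$. So the threshold $(l+1)\theta+lA$ separates the two cases.

Finally, if no $(s,t)$-path survives the deletion, the CSP has no solution. In this case we output a single path with $l$ edges, positive costs of the required form, and threshold $0$. $\square$

## 5 Complexity Classification

ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $2^{\delta N}$ times a polynomial in the input size. We use three published results.

**(F1)** Under ETH there is a constant $\alpha_0>0$ such that, for every fixed graph $H$ of treewidth $\tau\ge2$, the CSPs on $H$ with domain $[M]$ cannot be decided in time $O(M^{\alpha_0\tau/\log\tau})$. This is due to Marx [13], in the form given in [7, Theorem 2.7].

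**(F2)** For every $r$, all graphs of sufficiently large treewidth contain the $r\times r$ grid as a minor [14].

**(F3)** Deciding whether a graph with $N$ vertices has a clique of size $r$ is NP-hard, and W[1]-hard with parameter $r$ (see [8]). Under ETH it cannot be done in time $g(r)N^{o(r)}$ for any computable function $g$ [5].

We also need the standard encoding of cliques on a grid, cf. [9]. A *model* of the $r\times r$ grid in $H$ consists of disjoint connected vertex sets $Z_{a,b}$, $a,b\in[r]$, with an edge between any two sets whose indices are neighbors in the grid.

**Lemma 3.** *Let $r\ge2$. Given a model of the $r\times r$ grid in $H$ and a simple graph $K$ with $N$ vertices, one can construct in polynomial time a CSP on $H$ with domain size $N^2$ that is solvable if and only if $K$ has a clique of size $r$.*

*Proof.* The values are pairs $(u,v)$ of vertices of $K$. Edges inside $Z_{a,b}$ enforce equality. The common value must satisfy $u=v$ if $a=b$, and must be an edge of $K$ if $a\ne b$. This condition is included in the relation of an incident edge. An edge between $Z_{a,b}$ and $Z_{a,b+1}$ enforces equal first components, and an edge between $Z_{a,b}$ and $Z_{a+1,b}$ enforces equal second components. There are no other restrictions. The solutions assign $(u_a,u_b)$ to $Z_{a,b}$, where $u_1,\dots,u_r$ is any clique. $\square$

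We can now state the main result.

**Theorem 3.** *Let $\Pi$ be any set of permutations.*

*a) If $\operatorname{tw}(\pi)\le\tau$ for all $\pi\in\Pi$, then instances of Univ-SPP with $\Pi$-costs that satisfy (A) can be solved with $m^{O(\tau+1)}$ operations, and in strongly polynomial time for fixed $\tau$. It suffices that one optimal path has a shape in $\Pi$.*

*b) Assume ETH. There are absolute constants $\alpha>0$ and $\tau_0$ such that, for every permutation $\pi$ with $\tau=\operatorname{tw}(\pi)\ge\tau_0$, Univ-SPP with $\{\pi\}$-costs cannot be solved in time $O(m^{\alpha\tau/\log\tau})$. Hence, if $\Pi$ has unbounded treewidth, Univ-SPP with $\Pi$-costs has no polynomial algorithm.*

*c) If $\Pi$ is recursively enumerable and has unbounded treewidth, Univ-SPP with $\Pi$-costs is W[1]-hard, parameterized by the largest number of different costs on an $(s,t)$-path.*

*Parts b) and c) hold on layered graphs with polynomially bounded positive integer costs, for each weight type in Table 1.*

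*Proof.* Part a) follows from Lemma 1a) and Theorem 1.

For b), fix $\pi$. The reduction of Theorem 2 takes time $O(M^D)$, where the exponent $D$ is an absolute constant. Put $\alpha=\alpha_0/D$, and choose $\tau_0\geq 2$ such that $\alpha\tau/\log\tau\ge1$ for all $\tau\ge\tau_0$. An algorithm as in b) would decide the CSPs on $H_\pi$ in time

$$O\big(M^D+M^{D\alpha\tau/\log\tau}\big)=O\big(M^{\alpha_0\tau/\log\tau}\big),$$

contrary to (F1). All numbers in the constructed instances are polynomial in $m$. A polynomial algorithm for $\Pi$-costs would thus violate this bound for any $\pi\in\Pi$ of sufficiently large treewidth.

For c), let $(K,r)$ be an instance of the clique problem. Enumerate $\Pi$ until exhaustive search finds a model of the $r\times r$ grid in some $H_\pi$. By (F2) this process stops, and its running time and the length $k$ of $\pi$ depend only on $r$. Lemma 3 and Theorem 2 then give a parameterized reduction, in which every path has exactly $k$ different costs. $\square$

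For the classes defined by one forbidden pattern we obtain NP-hardness, and no ties along a path are needed.

**Theorem 4.** *Let $\sigma$ be a fixed permutation of length at least two. Consider the instances of Univ-SPP that satisfy (A) and in which the costs of every $(s,t)$-path avoid $\sigma$.*

*a) If $\sigma\in\{12,21,132,213,231,312\}$, they can be solved in strongly polynomial time.*

*b) For every other $\sigma$ the problem is strongly NP-hard. This holds on layered graphs, with pairwise different costs along each path, for each weight type in Table 1. For $\sigma=321$, the costs of each path can be taken to be a merge of two increasing sequences.*

*Proof.* Part a) follows from Lemma 1b), c) and Theorem 1.

Every other $\sigma$ contains one of

$$321,\quad 2143,\quad 3142,\quad 123,\quad 3412,\quad 2413.$$

This is checked directly for lengths three and four. For larger lengths it follows from the Erdős–Szekeres theorem, by which five distinct numbers contain a monotone subsequence of length three. A sequence that avoids a pattern contained in $\sigma$ also avoids $\sigma$. Reversing all edges and exchanging $s$ and $t$ turns the first three patterns into the last three. It is therefore enough to treat $321$, $2143$ and $3142$.

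Let $(K,r)$ be an instance of the clique problem with $2\le r\le N$, and let $\kappa\in\{2,-2\}$. For $b\in[r]$ and $h\in[2r]$ put

$$\zeta(b,h)=2r^2+2r(b-1)+h-1.$$

These are distinct integers in $[2r^2,4r^2)$, ordered lexicographically by $(b,h)$. For $a,b\in[r]$ define points in the plane by

$$p_{a,b}=\kappa^a\zeta(b,2a-1)\cdot(1,1),\qquad q_{a,b}=\kappa^a\zeta(b,2a)\cdot(1,\kappa).$$

List the $2r^2$ points from left to right, and let $\pi(i)$ be the rank of the $i$-th point from the top.

Every coordinate has the form $\kappa^a\zeta$, and different exponents give disjoint ranges. In the horizontal order, the points

$$p_{a,1},\,q_{a,1},\,p_{a,2},\,q_{a,2},\,\dots,\,p_{a,r},\,q_{a,r}$$

are therefore consecutive, in this order or its reverse. For $a<r$, the same holds in the vertical order for

$$q_{a,1},\,p_{a+1,1},\,q_{a,2},\,p_{a+1,2},\,\dots,\,q_{a,r},\,p_{a+1,r}.$$

Hence the sets $Z_{a,b}=\{p_{a,b},q_{a,b}\}$ form a model of the $r\times r$ grid in $H_\pi$.

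Apply Lemma 3 and the last assertion of Theorem 2. Make the stretch of $p_{a,b}$ increasing, and make the stretch of $q_{a,b}$ increasing if $\kappa=2$ and decreasing if $\kappa=-2$. This is a polynomial reduction with polynomially bounded numbers. The costs of each path are ordered like the heights, from left to right, of a finite set of points on the lines $y=x$ and $y=\kappa x$. To see this, replace each point by a sufficiently small cluster on its line.

For $\kappa=2$, the costs are a merge of two increasing sequences and so avoid $321$.

For $\kappa=-2$, the first line is increasing and the second is decreasing. Neither $2143$ nor $3142$ has a monotone subsequence of length three. An occurrence of either pattern would thus consist of an increasing pair on the first line and a decreasing pair on the second. The pattern $2143$ has no such partition. The only such partition of $3142$ has the increasing pair $1,4$ and the decreasing pair $3,2$. Let $d$ and $d'$ be the horizontal distances within these pairs, so that the vertical distances are $d$ and $2d'$. The first pair lies horizontally between the points of the second, so $d<d'$. The second pair lies vertically between the points of the first, so $2d'<d$. This is impossible, and both patterns are avoided. $\square$

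If we count monotone pieces instead, the exponent of Theorem 1 is optimal under ETH up to a constant factor.

**Theorem 5.** *Consider the instances of Univ-SPP that satisfy (A) and in which every $(s,t)$-path can be cut into at most $r$ subpaths with monotone costs. They can be solved with $m^{O(r)}$ operations. The problem is W[1]-hard with parameter $r$, and under ETH it cannot be solved in time $g(r)m^{o(r)}$ for any computable $g$. The lower bounds hold on layered graphs, for each weight type in Table 1.*

*Proof.* The upper bound follows from Lemma 1b) and Theorem 1. For the lower bounds, let

$$\pi\big((a-1)r+b\big)=(b-1)r+a\qquad(a,b\in[r]).$$

A path of shape $\pi$ consists of $r$ subpaths with non-increasing costs. Increasing $b$ by one leads to the next position, and increasing $a$ by one leads to the next rank. So $H_\pi$ contains the $r\times r$ grid as a subgraph. Lemma 3 and Theorem 2 transform a clique instance into an instance with $m=(rN)^{O(1)}$ edges, and (F3) applies. $\square$

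## 6 Conclusions

We have shown that, for instances satisfying (A) and under ETH, the treewidth of the permitted shapes decides whether Univ-SPP is polynomial. Monotone costs are a case of treewidth at most one. The problem remains strongly polynomial for any fixed number of monotone pieces, but becomes strongly NP-hard when two increasing sequences may be interleaved. The hardness needs neither cycles nor negative weights, and it already holds for the fixed weights $\lambda_i=i$.

Two points are left open. First, the exponents in Theorem 3 differ by a factor $\log\tau$, which is inherited from (F1). By Theorem 2, a better bound for CSPs on incidence graphs would carry over directly. Second, the lower bounds of Theorem 3 use stretches of several edges with equal costs. Theorem 4 removes these ties for classes with one forbidden pattern, but we have not classified arbitrary sets $\Pi$ when the costs along each path must be pairwise different.

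## References

1. S. Ahal and Y. Rabinovich. On complexity of the subpattern problem. *SIAM Journal on Discrete Mathematics*, 22(2):629–649, 2008.
2. B. A. Berendsohn, L. Kozma, and D. Marx. Finding and counting permutations via CSPs. *Algorithmica*, 83, 2021. arXiv:1908.04673.
3. B. A. Berendsohn, L. Kozma, and M. Opler. Optimization with pattern-avoiding input. In *Proceedings of STOC*, 2024. arXiv:2310.04236.
4. D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*, 2019. arXiv:1811.05022.
5. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.
6. K. Chen, J. Li, Y. Rabani, and Y. Zhang. New results on a general class of minimum norm optimization problems. 2025. arXiv:2504.13489.
7. V. Cohen-Addad, É. Colin de Verdière, D. Marx, and A. de Mesmay. Almost tight lower bounds for hard cutting problems in embedded graphs. *Journal of the ACM*, 68(4), 2021. Numbering as in arXiv:1903.08603.
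8. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
9. M. Grohe, T. Schwentick, and L. Segoufin. When is the evaluation of conjunctive queries tractable? In *Proceedings of STOC*, 2001.
10. V. Jelínek and J. Kynčl. Hardness of permutation pattern matching. In *Proceedings of SODA*, 2017.
11. V. Jelínek, M. Opler, and J. Pekárek. Long paths make pattern-counting hard, and deep trees make it harder. In *Proceedings of IPEC*, 2021. arXiv:2111.03479.
12. A. Kasperski and P. Zieliński. Combinatorial optimization problems with uncertain costs and the OWA criterion. *Theoretical Computer Science*, 565, 2015. arXiv:1305.5339.
13. D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.
14. N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.
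15. L. E. Schäfer, T. Dietz, N. Fröhlich, S. Ruzika, and J. R. Figueira. Shortest paths with ordinal weights. *European Journal of Operational Research*, 280(3), 2020. arXiv:1808.09410.
16. L. Turner. Variants of the shortest path problem. *Algorithmic Operations Research*, 6(2):91–104, 2011.
17. L. Turner and H. W. Hamacher. Universal shortest paths. Report in Wirtschaftsmathematik 128, Technical University of Kaiserslautern, 2010.
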